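# The Price of Nesting in Revenue Management Under a Regular Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation systems control a flight by closing fare products in a fixed order. Such nested policies are optimal for some models of customer choice but not for others. We ask how much they can lose on a single leg under an arbitrary regular, time-invariant choice model, a class that contains every random utility model. We show that at any point of the efficient frontier, two nested offer sets recover at least 4/5 of the revenue. With \(C\) seats, a nested policy therefore earns at least \(\frac45(1-1/\sqrt{2\pi C})\) of the optimum. A three-product example shows that 4/5 cannot be exceeded for any \(C\), so it is the exact worst-case ratio as capacity grows. We also construct one nesting order that guarantees 1/4 for all capacities and arrival rates at once. Next we consider random utility customers who stay in the market and rebook for free. Against them, a nested calendar is asymptotically optimal among all policies, and their behavior asymptotically costs the firm at most one fifth of its revenue. This bound is also tight. Finally, the frontier for \(n\) products can have \(2^{n-1}\) vertices. If the revenues are drawn independently from nonincreasing densities, with the choice probabilities fixed, it has at most \(n\) in expectation.

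*Key words:* revenue management; discrete choice; efficient sets; nested allocations; strategic customers; smoothed analysis

## 1. Introduction and Overview

Nested allocation is the standard control in revenue management. The firm ranks its fare products and closes them, from the bottom up, as seats become scarce. The method was designed for independent demand, where it is optimal.

Talluri and van Ryzin (2004) solved the single-leg problem under a general choice model. They showed that an optimal policy moves along a sequence of *efficient* offer sets, and that it takes the form of a nested allocation when these sets are nested. They proved nestedness for independent demand, the multinomial logit model and the lowest-open-fare model, and asked which other models have this property. Their results underlie the fare adjustment methods used by airlines (Fiig et al. 2010).

Later work has proceeded one model at a time. Efficient sets are nested under the Markov chain model (Feldman and Topaloglu 2017) and under a mixture of logit and independent demand (Cao et al. 2023). But they can fail to be nested with only three products and a few customer segments. A firm with a nested control system then needs to know how much revenue that system gives up.

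The available general results do not settle this. Nesting by fare order guarantees only a fraction \(1/k\) of the optimum when there are \(k\) distinct fares, even with ample capacity, and this is tight (Berbeglia and Joret 2020; see also Aouad et al. 2018). Policies based on the choice-based linear program are asymptotically optimal (Gallego et al. 2004, Liu and van Ryzin 2008, Ma et al. 2021), but the sets they offer need not be nested. Barbier et al. (2018) optimize product closing times and find numerically that reopening often adds nothing. Feldman et al. (2026) prove constant guarantees for a related problem in which products are stocked separately and all stock is displayed. For our problem, an elementary argument shows that one offer set attains half of the efficient frontier (§3.2). We know of no better general bound.

In this paper we determine the worst-case loss for large capacities. Our one behavioral assumption is regularity: opening more products does not make any existing option, including not buying, more likely. Under this assumption, nested sets attain 4/5 of the efficient frontier, and no larger constant holds (Theorems 1 and 2). The proof is constructive. It starts from the two sets used by an optimal fluid solution and shows that one of three explicit nested families must be good. If one order must serve every capacity and arrival rate, a constant fraction is still attainable (Theorem 3). In that respect the best order differs sharply from the fare order.

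Nesting also matters to a firm whose systems impose no restrictions. The model of Talluri and van Ryzin excludes strategic customers. For a single product, Chen et al. (2019) show that a static price is asymptotically optimal against such customers. We consider many products and customers who can wait and rebook. These customers force every policy to behave like a nested one. As a result, the constant 4/5 also measures the worst-case cost of their behavior (Theorem 4).

A last question is how many efficient sets there are. A nested family has at most \(n\) nonempty members, and Talluri and van Ryzin remark that efficient sets are typically few. We show that the exact worst case is \(2^{n-1}\), and that random revenues restore a linear bound in expectation for every regular model (Theorems 5 and 6). This is a smoothed analysis in the sense of Spielman and Teng (2004). It is closest to the bounds of Beier and Vöcking (2004) on Pareto sets of 0–1 problems. Here, however, the coefficients are arbitrary choice probabilities, and the bound does not depend on their size.

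Section 2 gives the model. Section 3 analyzes nested policies, §4 treats customers who rebook, and §5 counts efficient sets. We conclude in §6. The longer proofs are in the appendix.

## 2. Model

A flight has \(C\ge1\) seats. Periods are indexed backwards, \(t=T,\dots,1\). Independently across periods, one customer arrives with probability \(\lambda_t\), and otherwise none does. Let \(\Lambda=\sum_t\lambda_t>0\). The products \(N=\{1,\dots,n\}\) have revenues \(r_1\ge\dots\ge r_n>0\).

A customer offered \(S\subseteq N\) buys \(j\in S\) with probability \(P_j(S)\) and buys nothing with probability \(P_0(S)\). We set \(P_j(S)=0\) for \(j\in N\setminus S\). These probabilities do not depend on time. Write
\[
Q(S)=\sum_{j\in S}P_j(S),\qquad R(S)=\sum_{j\in S}r_jP_j(S),\qquad \Pi_v(S)=R(S)-vQ(S).
\]
Thus \(\Pi_v(S)\) is the expected margin when a seat is worth \(v\).

**Definition 1.** A choice model is *regular* if \(P_j(S)\ge P_j(S')\) whenever \(S\subseteq S'\) and \(j\in S\cup\{0\}\).

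The case \(j=0\) says that \(Q\) is nondecreasing. In a *random utility model*, each customer independently draws a ranking of \(N\cup\{0\}\) and takes her best available option. Every such model is regular. We assume regularity unless we say otherwise.

Let \(\mathcal F\) be a family of offer sets containing \(\emptyset\). For \(v,q\ge0\), define
\[
H_{\mathcal F}(v)=\max_{S\in\mathcal F}\Pi_v(S),\qquad
R_{\mathcal F}(q)=\max_\alpha\Big\{\sum_{S}\alpha(S)R(S):\sum_S\alpha(S)Q(S)\le q\Big\},
\]
where \(\alpha\) ranges over probability distributions on \(\mathcal F\). A basic optimal solution uses at most two sets. By linear programming duality,
\[
R_{\mathcal F}(q)=\min_{v\ge0}\{H_{\mathcal F}(v)+vq\}. \tag{1}
\]
The minimum is attained in \([0,r_1]\). When \(\mathcal F\) consists of all subsets, we write \(H\) and \(\bar R\). The function \(\bar R\) is the *efficient frontier*.

The optimal expected revenue from sets in \(\mathcal F\), with \(x\) seats and \(t\) periods left, satisfies
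\[
V_t^{\mathcal F}(x)=V_{t-1}^{\mathcal F}(x)+\lambda_tH_{\mathcal F}\big(\Delta V_{t-1}^{\mathcal F}(x)\big). \tag{2}
\]
Here \(\Delta V(x)=V(x)-V(x-1)\), and the value is zero if \(t=0\) or \(x=0\). The marginal values \(\Delta V_t^{\mathcal F}(x)\) are nonnegative and nonincreasing in \(x\) (Talluri and van Ryzin 2004, Lemma 4, whose proof applies to any such family and any \(\lambda_t\)). Let \(V^*\) be the value at \((T,C)\) when all subsets are allowed.

**Definition 2.** A *chain* is a family \(\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k\). A *nested policy* uses one chain throughout the horizon, and in each period the index of the offered set is nondecreasing in the remaining capacity. The *nested frontier* is \(\hat R(q)=\max_{\mathcal L}R_{\mathcal L}(q)\), where \(\mathcal L\) ranges over chains.

Because \(Q\) is nondecreasing along a chain, the largest member that maximizes \(\Pi_v\) shrinks as \(v\) grows. So for a chain \(\mathcal L\), recursion (2) is solved by a nested policy, that is, by protection levels. The best nested policy earns \(V^{\rm nest}=\max_{\mathcal L}V_T^{\mathcal L}(C)\).

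The following standard bounds connect the frontier to the dynamic problem (cf. Gallego and van Ryzin 1994, Ma et al. 2021). The appendix contains a proof. Let
\[
\gamma_C=1-e^{-C}C^C/C!\ \ge\ 1-1/\sqrt{2\pi C}.
\]

**Lemma 1.** *For every family \(\mathcal F\) containing \(\emptyset\),*
\[
\gamma_C\,\Lambda R_{\mathcal F}(C/\Lambda)\le V_T^{\mathcal F}(C)\le\Lambda R_{\mathcal F}(C/\Lambda).
\]

We will return several times to the following example.

**Example 1.** Fix \(0<\varepsilon<1/2\). Products \(Y\), \(M\) and \(K\) have revenues \(1/(2\varepsilon^2)\), \(1/\varepsilon\) and \(1\). There are three segments:

- With probability \(\varepsilon^2\), a customer considers \(Y\) and \(M\).
- With probability \(\varepsilon-\varepsilon^2\), she considers \(M\) and \(K\).
- With probability \(1-\varepsilon\), she considers only \(K\).

She buys the cheapest open product that she considers, if there is one. This is a random utility model. Table 1 lists the outcomes.

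**Table 1.** Purchase probabilities and revenues in Example 1

| \(S\) | \(Q(S)\) | \(R(S)\) |
|---|---|---|
| \(\{Y\}\) | \(\varepsilon^2\) | \(1/2\) |
| \(\{M\}\), \(\{Y,M\}\) | \(\varepsilon\) | \(1\) |
| \(\{K\}\) | \(1-\varepsilon^2\) | \(1-\varepsilon^2\) |
| \(\{Y,K\}\) | \(1\) | \(3/2-\varepsilon^2\) |
| \(\{M,K\}\), \(\{Y,M,K\}\) | \(1\) | \(1+\varepsilon-\varepsilon^2\) |

For small \(\varepsilon\), the firm would like to mix \(\{M\}\) with \(\{Y,K\}\). Opening all three products is a poor replacement for \(\{Y,K\}\), because \(Y\) then loses its customers to \(M\).

## 3. Performance of Nested Policies

### 3.1. Truncations and Unions

We build chains by two operations: dropping the cheap products from a set, and taking the union of two sets. For \(p\ge0\), let
\[
S^{\ge p}=\{j\in S:r_j\ge p\},\qquad G_S(p)=\sum_{j\in S}(r_j-p)^+P_j(S).
\]
The first lemma is a familiar use of regularity (cf. Berbeglia and Joret 2020).

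**Lemma 2.** *For all \(S\) and \(p\), we have \(\Pi_p(S)\le G_S(p)\le\Pi_p(S^{\ge p})\le H(p)\). If \(S\) maximizes \(\Pi_p\), then \(S^{\ge p}\) has the same choice probabilities as \(S\).*

*Proof.* The first inequality discards negative terms. The second holds because \(P_j(S^{\ge p})\ge P_j(S)\) for \(j\in S^{\ge p}\). The third is the definition of \(H\).

If \(S\) is a maximizer, all three are equalities, so \(P_j(S)=0\) whenever \(r_j<p\). Then \(P_j(S^{\ge p})\ge P_j(S)\) for every product, while \(Q(S^{\ge p})\le Q(S)\). The probabilities must therefore agree. □

The next lemma limits the damage done to a set \(B\) by opening another set \(A\) beside it.

**Lemma 3.** *Let \(v\le p\), and suppose every product in \(A\cup B\) has revenue at least \(v\). Then*
\[
\Pi_v(A\cup B)\ \ge\ \Pi_v(B)-G_B(p)-(p-v)\sum_{j\in A:\,r_j<p}P_j(A).
\]

*Proof.* Let \(D=A\cup B\). Capping all revenues at \(p\) gives
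\[
\Pi_v(D)\ge(p-v)Q(D)-\sum_{j\in D}(p-r_j)^+P_j(D).
\]
By regularity, \(Q(D)\ge Q(B)\). Also \(P_j(D)\le P_j(B)\) for \(j\in B\), and \(P_j(D)\le P_j(A)\) for \(j\in A\setminus B\). Since \((p-r_j)^+\le p-v\), we obtain
\[
\Pi_v(D)\ge\sum_{j\in B}\big[p-v-(p-r_j)^+\big]P_j(B)-(p-v)\sum_{j\in A:\,r_j<p}P_j(A).
\]
The bracket equals \((r_j-v)-(r_j-p)^+\). □

### 3.2. The Nested Frontier

The two operations fail in opposite circumstances. A union with a low-volume set hurts \(B\) only if much of the margin of \(B\) comes from a few high-paying customers. But in that case a truncation of \(B\) is itself a good low-volume set. Balancing the two cases gives our main theorem.

**Theorem 1.** *For every regular choice model, every revenue vector and every \(q\ge0\),*
\[
\hat R(q)\ge\tfrac45\bar R(q).
\]
*The constant cannot be increased, even for random utility models with three products.*

*Proof.* Take a basic optimal solution for \(\bar R(q)\) and a minimizer \(v\) in (1). Let \(u=H(v)\ge0\), so that \(\bar R(q)=u+vq\). By complementary slackness, every set used has \(\Pi_v=u\).

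If only one set is used, then \(\hat R(q)=\bar R(q)\). The same is true if two sets are used and either \(v=0\) or their purchase probabilities agree. In those cases they earn the same revenue, and one of them is feasible alone.

Otherwise the capacity constraint is tight, and the solution uses sets \(A\) and \(B\) with
\[
a=Q(A)<q<b=Q(B),\qquad q=(1-\theta)a+\theta b,\qquad 0<\theta<1.
\]
By Lemma 2, we may assume that all products in \(A\cup B\) have revenue at least \(v\). We consider three chains.

*First chain: \(\{\emptyset,A\}\).* Offering \(A\) alone is feasible and earns \(u+va\). Hence
\[
\hat R(q)\ge u. \tag{3}
\]

*Second chain: the truncations of \(B\).* By (1) and Lemma 2,
\[
\hat R(q)\ge\min_{p\ge0}\{G_B(p)+pq\}.
\]
On \([0,v]\), the expression in braces equals \(R(B)-p(b-q)\), which is decreasing. So we may fix a minimizer \(p\ge v\). Define
\[
y=G_B(p)+(p-v)a\ \ge0.
\]
Since \((r_j-p)^++p-v\ge r_j-v\), we have \(G_B(p)+(p-v)b\ge\Pi_v(B)=u\). Averaging these two relations with weights \(1-\theta\) and \(\theta\) gives
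\[
\hat R(q)\ge vq+G_B(p)+(p-v)q\ge vq+(1-\theta)y+\theta u. \tag{4}
\]

*Third chain: \(\{\emptyset,A,A\cup B\}\).* Lemma 3 gives \(\Pi_v(A\cup B)\ge u-y\), and regularity gives \(d=Q(A\cup B)\ge b\). Offer \(A\cup B\) with probability \(\theta'=(q-a)/(d-a)\le\theta\), and offer \(A\) otherwise. The purchase probability is exactly \(q\), so
\[
\hat R(q)\ge vq+(1-\theta')u+\theta'(u-y)\ge vq+u-\theta y. \tag{5}
\]

Multiply (4) by \(\theta\), multiply (5) by \(1-\theta\), and add. The terms in \(y\) cancel, leaving
\[
\hat R(q)\ge vq+\big(1-\theta(1-\theta)\big)u\ge vq+\tfrac34u.
\]
Four fifths of this inequality plus one fifth of (3) is \(\hat R(q)\ge\frac45(u+vq)\).

For tightness, take \(q=1/2\) in Example 1. Offer \(\{M\}\) with probability \(1/2\), \(\{Y,K\}\) with probability \((1-\varepsilon)/2\), and \(\emptyset\) otherwise. This is feasible, and its revenue tends to \(5/4\) as \(\varepsilon\to0\).

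If a chain contains \(\{Y,K\}\), then by Table 1 all its members satisfy \(R(S)\le1/2+Q(S)\). If it does not, all its members satisfy \(R(S)\le1+\varepsilon\). In either case
\[
\hat R(1/2)\le1+\varepsilon. \tag{6}
\]
□

Three comments are in order. First, the construction does not require an exact solution of the fluid problem. Given any feasible mixture, let \(\mathcal F\) consist of all truncations of the sets it uses. The proof applies with \(H_{\mathcal F}\) in place of \(H\). It returns a nested mixture with at least 4/5 of the given revenue.

Second, the bound carries over to the fluid problem on a network of separate markets. This requires that customers choose within one market and that all products in a market use the same legs. Each market then enters the linear program only through its purchase probability and revenue, so Theorem 1 applies market by market.

Third, without regularity the exact constant is 1/2. In the notation above, \(A\) alone earns at least \(u\), and \(B\) mixed with \(\emptyset\) earns at least \(vq\). Neither bound uses regularity. For tightness, take \(r_1=\varepsilon^{-2}\), \(r_2=\varepsilon^{-1}\), \(P_1(\{1\})=\varepsilon^2\) and \(P_2(\{2\})=1\), and let nobody buy from \(\{1,2\}\). At \(q=\varepsilon\), every chain earns at most 1. Offering \(\{2\}\) with probability \(\varepsilon-\varepsilon^2\), and \(\{1\}\) otherwise, earns an amount tending to 2.

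### 3.3. The Dynamic Problem

**Theorem 2.** *For every regular choice model and all \(C\), \(T\) and \(\lambda_1,\dots,\lambda_T\), some nested policy with at most two nonempty offer sets earns at least \(\frac45\gamma_CV^*\). Conversely, for every \(C\) and \(\delta>0\), there is a random utility instance with \(C\) seats in which \(V^{\rm nest}<(\frac45+\delta)V^*\). Hence the worst-case value of \(V^{\rm nest}/V^*\) tends to \(4/5\) as \(C\to\infty\).*

*Proof.* Let \(\mathcal L\) consist of \(\emptyset\) and the at most two sets in a basic solution attaining \(\hat R(C/\Lambda)\). Lemma 1 and Theorem 1 give
\[
V_T^{\mathcal L}(C)\ge\gamma_C\Lambda\hat R(C/\Lambda)\ge\tfrac45\gamma_C\Lambda\bar R(C/\Lambda)\ge\tfrac45\gamma_CV^*.
\]

For the converse, use Example 1 with \(T=2C\) and \(\lambda_t=1\). By Lemma 1 and (6), \(V^{\rm nest}\le2C(1+\varepsilon)\).

Now offer \(\{M\}\) for \(C\) periods and then \(\{Y,K\}\) while seats remain. The first phase earns \(C\) and leaves \(C(1-\varepsilon)\) seats in expectation. The second phase sells all the remaining seats. Thus
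\[
V^*\ge C+C(1-\varepsilon)(3/2-\varepsilon^2),
\]
and the right side tends to \(5C/2\) as \(\varepsilon\to0\). □

### 3.4. One Nesting Order for All Flights

The chain in Theorem 2 depends on \(C/\Lambda\). A firm may prefer one order for every departure in a market. We construct such an order by doubling, a standard device in incremental optimization (e.g., Lin et al. 2010). Lemma 3 controls the interference between successive sets.

**Theorem 3.** *For every regular choice model and revenue vector, there is a chain \(\mathcal L\) with \(H_{\mathcal L}(v)\ge H(v)/4\) for all \(v\ge0\). Consequently, \(R_{\mathcal L}(q)\ge\bar R(q)/4\) for all \(q\). Moreover, for every capacity, horizon and sequence of arrival probabilities, a nested policy on this same chain earns at least \(V^*/4\).*

*Proof.* We may assume \(H(0)>0\). The function \(H\) is continuous and nonincreasing, and \(H(r_1)=0\). For \(k\ge0\), let \(v_k\) be the smallest \(v\ge 0\) with \(H(v)=2^{-k}H(0)\).

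By Lemma 2, choose a maximizer \(B_k\) of \(\Pi_{v_k}\) whose products all have revenue at least \(v_k\). Put \(U_k=\bigcup_{l\ge k}B_l\). These sets, together with \(\emptyset\), form a finite chain \(\mathcal L\).

All products in \(U_{k+1}\) have revenue at least \(v_{k+1}\). Apply Lemma 3 with \(A=U_{k+1}\), \(B=B_k\), \(v=v_k\) and \(p=v_{k+1}\). Its last sum is empty, and \(G_{B_k}\le H\) by Lemma 2. Therefore
\[
\Pi_{v_k}(U_k)\ge H(v_k)-H(v_{k+1})=H(v_k)/2.
\]
If \(H(v)>0\), then \(v_{k-1}\le v<v_k\) for some \(k\ge1\), and
\[
H_{\mathcal L}(v)\ge\Pi_{v_k}(U_k)\ge H(v_{k-1})/4\ge H(v)/4.
\]
If \(H(v)=0\), there is nothing to prove. The claim about \(R_{\mathcal L}\) follows from (1).

For the last claim, write \(W_t=V_t^{\mathcal L}\), and let \(V_t\) be the unrestricted value function. Suppose \(W_{t-1}\ge V_{t-1}/4\), which holds for \(t=1\). Fix \(x\ge1\) and any \(S\), and put \(s=\lambda_tQ(S)/4\). By (2),
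\[
\begin{aligned}
W_t(x)&\ge\tfrac14\lambda_tR(S)+(1-s)W_{t-1}(x)+sW_{t-1}(x-1)\\
&\ge\tfrac14\big[\lambda_tR(S)+V_{t-1}(x)-s\Delta V_{t-1}(x)\big]\\
&\ge\tfrac14\big[V_{t-1}(x)+\lambda_t\Pi_{\Delta V_{t-1}(x)}(S)\big].
\end{aligned}
\]
Maximizing over \(S\) completes the induction. □

We do not claim that 1/4 is tight. However, no single chain can guarantee more than \(\beta=(\sqrt5-1)/2\approx0.618\) of the whole frontier. To see this, change the revenue of \(Y\) in Example 1 to \(\beta/\varepsilon^2\). A chain containing \(\{Y,K\}\) earns at most \(\beta+\varepsilon\) at \(q=\varepsilon\), where \(\bar R\ge1\). Any other chain earns at most \(1+\varepsilon\) at \(q=1\), where \(\bar R\ge1+\beta-\varepsilon^2\). Since \(1/(1+\beta)=\beta\), both ratios are at most \(\beta+o(1)\) as \(\varepsilon\to0\).

## 4. Customers Who Wait and Rebook

So far a customer chooses once and leaves. A policy that opens a previously closed product relies on this. Earlier customers might otherwise return for that product, or exchange the ticket they have already bought.

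Consider a random utility model in which customers are *persistent*. In each period, the posted set is shown to all earlier customers in order of arrival, and then to the new customer, if there is one. Each takes the best option among the posted products, the product she already holds, and no purchase. Exchanges are free and the old fare is refunded. Once \(C\) seats are held, nothing more is shown to anyone. The firm earns the fares of the products held at departure.

Let \(V^{\rm per}\) be the optimal expected revenue in this model. The firm may use any policy, nested or not. The next theorem shows that the nested frontier takes over the role of the efficient frontier. Its proof is in the appendix.

**Theorem 4.** *For every random utility model with persistent customers,*
\[
\Lambda\hat R(C/\Lambda)-\tfrac12r_1\sqrt\Lambda\ \le\ V^{\rm per}\ \le\ \Lambda\hat R(C/\Lambda)+12\,r_1n^{3/2}\sqrt\Lambda .
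\]
*The lower bound is achieved by a calendar that offers one set and then a subset of it, while seats remain.*

*In particular, fix the model and let \(\Lambda\to\infty\) with \(C/\Lambda\to c\), where \(\bar R(c)>0\). Then this calendar is asymptotically optimal, and*
\[
V^{\rm per}/V^*\ \longrightarrow\ \hat R(c)/\bar R(c)\ \ge\ 4/5 .
\]
*The constant \(4/5\) cannot be increased.*

The reason is that a persistent customer ends up choosing from the union of all sets shown to her. Earlier customers see larger unions. Whatever the firm does, the sets from which its customers effectively choose form a chain.

The calendar in Theorem 4 never opens a product that was closed. No customer can gain by delaying her purchase, and the revenue is the same whether a customer is persistent or chooses only once. The firm can therefore use it without knowing how many customers are persistent.

## 5. The Number of Efficient Sets

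Several sets can give the same point of the frontier, and points inside a linear segment are redundant. We therefore count vertices. Let \(m\) be the number of vertices of the graph of \(\bar R\), other than the origin. This is the number of nonempty sets needed to generate the frontier. By (1), it is also the number of breakpoints of \(H\) in \((0,\infty)\).

### 5.1. The Worst Case

**Theorem 5.** *Every regular model has \(m\le2^{n-1}\). For every \(n\ge2\), equality holds for a random utility model with two distinct revenues in which each customer considers at most two products.*

*Proof.* Fix \(v\le r_1\). By Lemma 2, some maximizer \(B\) of \(\Pi_v\) contains only products with revenue at least \(v\). Lemma 3 with \(A=\{1\}\) and \(p=r_1\) shows that \(B\cup\{1\}\) is also a maximizer. So on \([0,r_1]\), the function \(H\) is the maximum of \(\Pi_v(S)\) over the \(2^{n-1}\) sets containing product 1. This gives the upper bound.

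For equality, let \(\delta=2^{-n}\), \(r_1=1+\delta\) and \(r_2=\dots=r_n=1\). Define a distribution on \(\{2,\dots,n\}\) by \(w_j=2^{j-2}/(2^{n-1}-1)\). Half of the customers draw two products independently from \(w\) and buy the first one that is open. The other half draw one product from \(w\) and fall back on product 1 if it is closed.

For \(S\ni1\), let \(s=\sum_{j\ge2,\,j\notin S}w_j\). As \(S\) varies, \(s\) runs over an evenly spaced grid of \(2^{n-1}\) points from 0 to 1. We have
\[
Q(S)=1-s^2/2,\qquad \Pi_v(S)=(1-v)(1-s^2/2)+\delta s/2 .
\]
For \(v<1\), the margin is a concave quadratic in \(s\). It is maximized at the grid point nearest to \(\delta/(2(1-v))\).

As \(v\) ranges over \((0,1)\), this target ranges over \((\delta/2,\infty)\), and \(\delta/2\) is less than half the grid spacing. So each grid point is optimal on an open interval of values of \(v\). The corresponding slopes \(-Q(S)\) are distinct and nonzero. □

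### 5.2. Random Revenues

We now hold the choice probabilities fixed and draw the revenues at random. We no longer index the products in revenue order.

**Theorem 6.** *Fix any regular choice model. Let \(r_1,\dots,r_n\) be independent, with densities \(f_1,\dots,f_n\) on \((0,\infty)\). Then*
\[
E[m]\le\sum_{j=1}^n\int_0^\infty\sup_{s\ge v}f_j(s)\,dv .
\]
*In particular:*

*(i) If each density is nonincreasing, then \(E[m]\le n\).*

*(ii) If \(r_j\) is uniform on \([(1-\sigma)\bar r_j,(1+\sigma)\bar r_j]\), where \(0<\sigma\le1\) and the nominal revenues \(\bar r_j>0\) are arbitrary, then \(E[m]\le n/\sigma\).*

The proof is in the appendix. Independent demand with positive purchase probabilities and distinct revenues has exactly \(n\) vertices, so part (i) is tight. Under its hypothesis, no regular model has more vertices on average than the classical one. Part (ii) shows that the exponential behavior in Theorem 5 depends on finely tuned revenues.

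## 6. Conclusion

Nested efficient sets are a special property of a choice model, but good nested policies exist for every regular model. At large capacities, nesting costs at most one fifth of the optimal revenue. The same fraction is the most a firm can lose to random utility customers who wait and rebook, and against them nesting is asymptotically optimal. These guarantees depend on choosing the order well, since the fare order provides no constant guarantee.

Some questions remain open. For a fixed capacity, we have shown only that the worst-case ratio lies between \(\frac45\gamma_C\) and \(\frac45\). The best guarantee for one chain over the whole frontier lies between 1/4 and \((\sqrt5-1)/2\). Our extremal example has widely spread fares, and a sharp bound for a limited fare ratio would be useful. Finally, our results do not cover choice probabilities that change over time or substitution between flights.

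## Appendix. Proofs

**Proof of Lemma 1.** Fix \(v\ge0\). Recursion (2) can be written as
\[
V_t^{\mathcal F}(x)=\max_{S\in\mathcal F}\big\{\lambda_tR(S)+\lambda_tQ(S)V^{\mathcal F}_{t-1}(x-1)+(1-\lambda_tQ(S))V^{\mathcal F}_{t-1}(x)\big\}.
\]
Induction gives \(V_t^{\mathcal F}(x)\le vx+H_{\mathcal F}(v)\sum_{s\le t}\lambda_s\). Minimizing over \(v\) and using (1) proves the upper bound.

For the lower bound, we may assume \(R_{\mathcal F}(C/\Lambda)>0\). In each period, draw the offer set independently from a distribution attaining this value. Ignoring capacity, total demand \(X\) is a sum of independent Bernoulli variables with mean \(\mu\le C\). Conditional on the times of the sales, each sale has expected fare \(\Lambda R_{\mathcal F}(C/\Lambda)/\mu\). It remains to show that \(E\min(X,C)\ge\gamma_C\mu\).

Let \(X_\mu\) be Poisson with mean \(\mu\). Then \(X\) is smaller than \(X_\mu\) in the convex order. Also, \(E\min(X_\mu,C)\) is concave in \(\mu\) and vanishes at zero. Hence
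\[
E\min(X,C)\ge E\min(X_\mu,C)\ge\frac\mu C\,E\min(X_C,C)=\gamma_C\mu. \qquad\square
\]

**Proof of Theorem 4.** *Lower bound.* Choose \(S\subseteq S'\), with weights \(1-\theta\) and \(\theta\), attaining \(\hat R(C/\Lambda)\). Offer \(S'\) to the first \(\theta\Lambda\) expected arrivals and \(S\) afterwards. If necessary, randomize in the one period in which the switch occurs.

No customer is ever shown a product that she did not see on arrival, so nobody revises her choice. Ignoring capacity, the expected revenue is \(\Lambda\hat R(C/\Lambda)\). Demand \(X\) is a sum of independent Bernoulli variables with mean \(\mu\le\min(C,\Lambda)\). The expected revenue lost to the capacity limit is at most
\[
r_1E(X-C)^+\le\tfrac12r_1E|X-\mu|\le\tfrac12r_1\sqrt\Lambda .
\]

*Upper bound.* Let \(J\) be the number of arrivals, and number the customers in order of arrival. For each set \(S\), consider two sequences indexed by the customers. One records whether the customer would buy from \(S\). The other records what she would pay, divided by \(r_1\). Given \(J\), each sequence is i.i.d. with values in \([0,1]\).

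Let \(Z\) be the largest absolute deviation of a partial sum from its mean, over all \(2^{n+1}\) sequences. Hoeffding's maximal inequality and a union bound give
\[
\Pr(Z>z\mid J)\le2^{n+2}e^{-2z^2/J}.
\]
Integrating,
\[
E[Z^2\mid J]\le\tfrac J2\big((n+2)\ln2+1\big)\le2nJ,
\]
so \(E[Z]\le\sqrt{2n\Lambda}\).

Fix any policy and any realization. Let \(U_i\) be the union of all sets shown to customer \(i\). She ends with her best option in \(U_i\cup\{0\}\). Whenever a set is shown to customer \(i+1\), it has already been shown to customer \(i\). Hence \(U_1\supseteq U_2\supseteq\dots\supseteq U_J\).

This sequence is constant on each of at most \(n+1\) consecutive blocks. A sum over one block deviates from its mean by at most \(2Z\). Since at most \(C\) seats are held,
\[
\text{revenue}\le\sum_iR(U_i)+2(n+1)r_1Z,\qquad \sum_iQ(U_i)\le C+2(n+1)Z.
\]

Let \(\mathcal L\) be the chain formed by the sets \(U_i\) and \(\emptyset\). Let \(v\in[0,r_1]\) attain (1) for this chain at \(q=C/\Lambda\). Using \(0\le H_{\mathcal L}(v)\le r_1\), we get
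\[
\begin{aligned}
\sum_iR(U_i)&\le JH_{\mathcal L}(v)+v\sum_iQ(U_i)\\
&\le\Lambda\hat R(C/\Lambda)+r_1(J-\Lambda)^++2(n+1)r_1Z .
\end{aligned}
\]
These inequalities hold for every realization. Take expectations, and use \(E(J-\Lambda)^+\le\sqrt\Lambda/2\) and \(\frac12+4(n+1)\sqrt{2n}\le12n^{3/2}\). This proves the upper bound.

*The limit.* Both frontiers are continuous. The bounds above give \(V^{\rm per}/\Lambda\to\hat R(c)\), and the same limit holds for the calendar. Since \(\bar R(c)>0\), we have \(c>0\) and \(C\to\infty\). So Lemma 1 gives \(V^*/\Lambda\to\bar R(c)\). The bound 4/5 and its tightness follow from Theorem 1. □

**Proof of Theorem 6.** The idea is to charge each breakpoint of \(H\) to the products that enter the optimal set there.

Let \(\mathcal P\subset\mathbb R^n\) be the convex hull of the vectors \(P(S)=(P_1(S),\dots,P_n(S))\). Define \(F(x)=\max_{y\in\mathcal P}x\cdot y\), so that \(H(v)=F(r-v\mathbf 1)\). For an edge \(e\) of \(\mathcal P\) with endpoints \(y\) and \(z\), put \(d=y-z\) and
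\[
\Omega_e=\{x:\ x\cdot y=x\cdot z=F(x)\}.
\]
This is an \((n-1)\)-dimensional polyhedral cone in the hyperplane orthogonal to \(d\). Let \(\mathcal E\) be the set of edges with \(\mathbf1\cdot d\ne0\), oriented so that \(\mathbf1\cdot d>0\).

*Step 1: Breakpoints correspond to edges.* The normal cones of faces of dimension at least two have dimension at most \(n-2\). With probability one, the line \(\{r-v\mathbf1: v\in\mathbb R\}\) misses all of them. So at each breakpoint of \(H\), the maximizing face is an edge. This edge lies in \(\mathcal E\), because the slope of \(H\) changes there.

The line meets \(\Omega_e\) at most once for each \(e\in\mathcal E\). The map \((x,v)\mapsto x+v\mathbf1\) on \(\Omega_e\times(0,\infty)\) has Jacobian \(\mathbf1\cdot d/\|d\|\). Let \(f\) be the joint density of \(r\), and let \(\omega\) be surface measure. Then
\[
E[m]\le\int_0^\infty\sum_{e\in\mathcal E}\frac{\mathbf1\cdot d}{\|d\|}\int_{\Omega_e}f(x+v\mathbf1)\,d\omega(x)\,dv. \tag{A.1}
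\]

*Step 2: Charging to entering products.* Let \(\mathcal E_j\) consist of the edges in \(\mathcal E\) with \(z_j=0<y_j\). For \(e\in\mathcal E\), write \(y=P(S')\) and \(z=P(S)\). By regularity,
\[
Q(S)\ge Q(S\cap S')\ge\sum_{j\in S\cap S'}P_j(S').
\]
Therefore
\[
\mathbf1\cdot d=Q(S')-Q(S)\le\sum_{j\in S'\setminus S}P_j(S')\le\sum_{j:\,e\in\mathcal E_j}d_j. \tag{A.2}
\]
Moreover, if \(e\in\mathcal E_j\) and \(x\in\Omega_e\), then \(x_j\ge0\). Otherwise, as in Lemma 2, deleting from \(S'\) all products \(i\) with \(x_i<0\) would strictly increase \(x\cdot P(S')\).

*Step 3: Each product is charged once.* Fix \(j\). For \(e\in\mathcal E_j\), deleting coordinate \(j\) maps \(\Omega_e\) injectively into \(\mathbb R^{n-1}\), with Jacobian \(d_j/\|d\|\). We claim that the images of these cones overlap only in a null set.

Their relative boundaries have null images, so consider a point \(x\) in the relative interior of \(\Omega_e\). The maximizing face there is exactly \(e\). As a function of \(x_j\) alone, \(F\) has left derivative \(z_j=0\) and right derivative \(y_j>0\) at this point. A convex function has at most one such point. So the other coordinates determine \(x\), and hence \(e\). This proves the claim.

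Let \(\phi_j(v)=\sup_{s\ge v}f_j(s)\). Since \(x_j\ge0\) on these cones, \(f_j(x_j+v)\le\phi_j(v)\). By independence and the claim,
\[
\sum_{e\in\mathcal E_j}\frac{d_j}{\|d\|}\int_{\Omega_e}f(x+v\mathbf1)\,d\omega(x)
\le\phi_j(v)\int_{\mathbb R^{n-1}}\prod_{i\ne j}f_i(x_i+v)\,dx_{-j}=\phi_j(v). \tag{A.3}
\]
Substituting (A.2) and (A.3) into (A.1) proves the general bound.

In case (i), \(\phi_j=f_j\), which integrates to one. In case (ii), \(\phi_j\) equals \(1/(2\sigma\bar r_j)\) up to \((1+\sigma)\bar r_j\) and vanishes beyond that point. Its integral is \((1+\sigma)/(2\sigma)\le1/\sigma\). □
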